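# An $O(n+m^{3/2})$ Butterfly Manifold Harmonic Transform on Smooth Compact Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansions in Laplace–Beltrami eigenfunctions play the role of Fourier series on curved domains. Beckman, Potter and O'Neil evaluate an $m$-term expansion at $n$ points with a precomputed butterfly factorization, and bound the cost of storing and applying it by $O(n+m^{5/3})$ on the flat torus. We show that a different frequency tree lowers this cost to $O(n+m^{3/2})$, at a fixed root-mean-square accuracy in each row of the matrix. The bound holds on every smooth compact surface, closed or with Dirichlet or Neumann conditions, for every orthonormal eigenbasis and every set of points. In dimension $d$ the exponent is $2-1/d$. Lipschitz boundaries and mixed boundary conditions cost only logarithmic factors. On every closed surface with well-spread points, the bound is optimal among butterfly factorizations that keep the columns in eigenvalue order. In the worst case over manifolds and eigenbases, no linear algorithm has a smaller exponent. For the original trees, we extend the exponent $5/3$ to the same smooth surfaces and show that it is sharp on the torus.

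## 1. Introduction

Trigonometric sums and spherical harmonic expansions can be evaluated in nearly linear time [7, 21]. The algorithms rely on explicit formulas for the basis functions, which a general geometry does not provide.

Let $\mathcal M$ be a compact connected Riemannian manifold of dimension $d\ge2$, and let $\Delta\ge0$ be its Laplace–Beltrami operator. Fix an orthonormal basis with $\Delta\varphi_k=\lambda_k\varphi_k$ and $\lambda_1\le\lambda_2\le\cdots$. The *manifold harmonic transform* (MHT) is

$$f(x_j)=\sum_{k=1}^m c_k\varphi_k(x_j),\qquad j=1,\dots,n,$$

or $\mathsf f=\Phi\mathsf c$ with $\Phi_{jk}=\varphi_k(x_j)$. We say that $\tilde\Phi$ has *accuracy* $\varepsilon$ if

$$\max_j\|\Phi(j,:)-\tilde\Phi(j,:)\|_2\le\varepsilon\sqrt m. \tag{1.1}$$

Beckman, Potter and O'Neil [2] compress $\Phi$ with a butterfly factorization [13, 14]. For the flat two-dimensional torus, with a quadtree in space and a 4-ary tree on the eigenvalues, they obtain the cost $O(n+m^{5/3})$ [2, Theorem 5.8]. They conjecture that their analysis extends to other manifolds. Their experiments suggest the exponent $3/2$, which they derive for a bounded range of $m$ from an empirical rank hypothesis [2, Lemma 5.9].

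Later work [18] shows that a greedy butterfly factorization is quasi-optimal for given trees and ranks, but does not determine which ranks the MHT needs. A related line of work treats discrete operators. For a Hermitian $N\times N$ matrix of bandwidth $r$, divide-and-conquer eigensolvers [16, 23] produce an eigenvector matrix that can be applied in $O(rN\log N)$ operations. On a square grid this is $O(N^{3/2}\log N)$. That bound depends on the size of the discretization rather than on $m$, and concerns the eigenbasis that the solver returns.

In this work we consider two settings.

- **(S)** $\mathcal M$ is smooth, and is either closed or has a smooth boundary with Dirichlet or Neumann conditions.
- **(L)** $\mathcal M$ is the closure of a Lipschitz domain in a smooth closed manifold, and the $x_j$ are interior points. The operator is defined by the form $\int_{\mathcal M}|\nabla u|^2+\int_{\partial\mathcal M}\beta|u|^2$, with $0\le\beta\in L^\infty$. The form domain is the $H^1$ closure of the smooth functions vanishing near a fixed closed, possibly empty, part of the boundary. This includes Robin and mixed conditions.

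Our main result, Theorem 4.3, constructs a butterfly factorization of accuracy $\varepsilon$ and cost

$$O\big(n\log^d(1/\varepsilon)+m^{2-1/d}\log(1/\varepsilon)\big).$$

Here $\varepsilon\le1/e$, and in case (L) we also require $\varepsilon\le1/m$. In case (S), any polynomially small entrywise error can be reached at cost $O(n+m^{2-1/d}\log m)$ (Corollary 4.4).

We then prove lower bounds. On every closed surface with well-spread points, a butterfly factorization with columns in eigenvalue order needs $\Omega(n+m^{3/2})$ entries, whatever its trees (Theorem 5.4). For some eigenbases of the round $d$-sphere, every linear algorithm needs $\Omega(m^{2-1/d}/\log m)$ operations. For $d=2$ the same holds for some nearly round metrics, depending on $m$, whose first $m$ eigenvalues are simple (Theorem 5.6).

We also settle the cost of the trees of [2]. The bound $O(n+m^{5/3})$ holds for all surfaces in case (S), as conjectured (Theorem 4.5), and it is sharp on the torus (Theorem 5.2).

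**Notation.** In both settings we regard $\mathcal M$ as a subset of a smooth closed manifold $\widehat{\mathcal M}$ of the same dimension. Distances are measured in $\widehat{\mathcal M}$, and $B(x,r)$ is a closed ball intersected with $\mathcal M$. We put

$$H=\sqrt\Delta,\qquad \mu_k=\sqrt{\lambda_k},\qquad \mu=1+\mu_m.$$

Weyl's law gives $\mu\asymp m^{1/d}$. The submatrix with rows $\tau$ and columns $\nu$ is $\Phi(\tau,\nu)$. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal M$ and the boundary conditions.

## 2. The butterfly factorization

We use the row-wise format of [2, 14]. A *space tree* is a sequence $\mathcal X_0,\dots,\mathcal X_L$ of partitions of the rows, each refining the previous one, where $\mathcal X_0$ has one node. A *frequency tree* is a sequence $\mathcal F_0,\dots,\mathcal F_L$ of partitions of the columns, each refining the next one, where $\mathcal F_L$ has one node. Consecutive partitions may coincide.

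The blocks at level $\ell$ are the pairs $(\tau,\nu)\in\mathcal X_\ell\times\mathcal F_\ell$. Each carries a dense matrix $\mathsf R_{\tau\nu}$, and we define

$$\mathsf V_{\tau\nu}=\mathsf Z_{\tau\nu}\mathsf R_{\tau\nu},\qquad 
\mathsf Z_{\tau\nu}=\begin{cases}\mathsf I,&\ell=0,\\ \operatorname{diag}(\mathsf V_{p\nu'})_{\nu'},&\ell\ge1.\end{cases}$$

Here $p$ is the parent of $\tau$, and $\nu'$ runs over the children of $\nu$. Each $\tau\in\mathcal X_L$ also carries a matrix $\mathsf U_{\tau:}$, and $\tilde\Phi(\tau,:)=\mathsf U_{\tau:}\mathsf V_{\tau:}^*$.

The *size* of the factorization is the total number of entries in the matrices $\mathsf R_{\tau\nu}$ and $\mathsf U_{\tau:}$. Applying $\tilde\Phi$ or its adjoint uses each entry once, so the size measures both storage and application cost. By nesting, at every level the rows of $\tilde\Phi(\tau,\nu)$ lie in the row space of $\mathsf V_{\tau\nu}^*$.

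To construct a factorization, proceed through the levels in increasing order. For each block, form $\mathsf A_{\tau\nu}=\Phi(\tau,\nu)\mathsf Z_{\tau\nu}$, choose $\mathsf R_{\tau\nu}$ with orthonormal columns, and set $\mathsf U_{\tau\nu}=\mathsf A_{\tau\nu}\mathsf R_{\tau\nu}$. For $\ell\ge1$, the matrix $\mathsf A_{\tau\nu}$ is the concatenation of the matrices $\mathsf U_{p\nu'}(\tau,:)$. All $\mathsf Z_{\tau\nu}$ and $\mathsf V_{\tau\nu}$ then have orthonormal columns.

The first lemma is a row-by-row form of the orthogonality argument used for the Frobenius norm in [12, 18].

**Lemma 2.1.** *For $j\in\tau\in\mathcal X_\ell$, let $e_{\ell\nu}(j)$ be the distance from $\mathsf A_{\tau\nu}(j,:)$ to the row space of $\mathsf R_{\tau\nu}^*$. In the construction above,*

$$\|\Phi(j,:)-\tilde\Phi(j,:)\|_2^2=\sum_{\ell=0}^L\sum_{\nu\in\mathcal F_\ell}e_{\ell\nu}(j)^2.$$

*Proof.* We have $e_{\ell\nu}(j)^2=\|\mathsf A_{\tau\nu}(j,:)\|^2-\|\mathsf U_{\tau\nu}(j,:)\|^2$. The sum therefore telescopes to $\|\Phi(j,:)\|^2-\|\Phi(j,:)\mathsf V_{\tau:}\|^2$, where $j\in\tau\in\mathcal X_L$. This is the squared error of the orthogonal projection $\tilde\Phi(j,:)=\Phi(j,:)\mathsf V_{\tau:}\mathsf V_{\tau:}^*$. ∎

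We choose $\mathsf R_{\tau\nu}$ by *pivoted Gram–Schmidt with tolerance $\eta$*. While some row of $\mathsf A_{\tau\nu}$ is farther than $\eta$ from the span of the selected rows, select a farthest one. The selected rows, orthonormalized, form $\mathsf R_{\tau\nu}^*$. The next lemma is a case of the greedy approximation bound of DeVore, Petrova and Wojtaszczyk [6].

**Lemma 2.2.** *Let $0<\theta\le1$. Suppose that all rows of a matrix have norm at most $b$ and lie within $\theta b$ of a subspace of dimension $r$. If $\eta^2\ge2\theta b^2$, pivoted Gram–Schmidt selects at most $2r$ rows.*

*Proof.* The case $r=0$ is immediate. Otherwise suppose that $2r$ rows have been selected, and let $\mathsf P$ be the matrix they form. Then $\det(\mathsf P\mathsf P^*)>\eta^{4r}$. The $r$ largest eigenvalues of $\mathsf P\mathsf P^*$ have sum at most $2rb^2$. By the Eckart–Young theorem, the other $r$ have sum at most $2r\theta^2b^2$. The arithmetic–geometric mean inequality gives $\det(\mathsf P\mathsf P^*)\le(4\theta^2b^4)^r\le\eta^{4r}$, a contradiction. ∎

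## 3. Space and frequency trees

The upper bounds use only the following property of the space tree:

$$|\mathcal X_\ell|\le C2^{d\ell},\quad\text{and the points of each }\tau\in\mathcal X_\ell\text{ lie in a ball of radius }C2^{-\ell}. \tag{3.1}$$

To obtain such a tree, embed $\widehat{\mathcal M}$ smoothly in a Euclidean cube and group the points by dyadic subcubes. Chordal and geodesic distances are comparable, which gives the radius bound. Also, $\widehat{\mathcal M}$ is covered by $C2^{d\ell}$ balls of radius $2^{-\ell}$, each meeting boundedly many cubes of level $\ell$. We fix this tree for the upper bounds.

Our frequency tree is binary in every dimension, subdivides $\sqrt\lambda$ rather than $\lambda$, and has large leaves. The motivation is as follows. On a surface, a cell of radius $R$ and a frequency band of width $1/R$ give a block of rank about $\mu R$. There are about $\mu/R$ such blocks, so their transfer matrices have about $\mu^3R$ entries. These costs form a geometric series whose largest term is $\mu^3\asymp m^{3/2}$.

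**Algorithm 1.** Given $\Phi$ and $0<\varepsilon\le1/e$, put $\kappa=\log(1/\varepsilon)$.

1. If $\mu<2\kappa$, return the trivial factorization with $L=0$, $\mathsf R=\mathsf I$ and $\mathsf U=\Phi$.
2. Otherwise set $L=\lfloor\log_2(\mu/\kappa)\rfloor$, $w_\ell=2^{\ell-L}\mu$ and $h_\ell=\min(\ell,L-\ell)$.
3. Let $\mathcal F_\ell$ consist of the nonempty sets $\{k\le m: iw_\ell\le\mu_k<(i+1)w_\ell\}$, for $0\le i<2^{L-\ell}$.
4. Run the construction of Section 2, using at level $\ell$ the tolerance
$$\eta_\ell=\varepsilon\,2^{-1-h_\ell}\sqrt{mw_\ell/\mu}.$$

## 4. Rank and complexity analysis

We use three standard facts in place of explicit formulas for the eigenfunctions.

**(F1)** In both settings, $\sum_{\mu_k\le a}|\varphi_k(x)|^2\le Ca^d$ for $a\ge1$. This follows from the heat kernel bound $e^{-t\Delta}(x,x)\le Ct^{-d/2}$ for $t\le1$, a consequence of the Nash inequality [17, Chapter 6].

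**(F2)** In case (S), $\sum_{a\le\mu_k\le a+1}|\varphi_k(x)|^2\le C(1+a)^{d-1}$ for $a\ge0$. See [9] for closed manifolds and [20] for manifolds with boundary.

**(F3)** In both settings, $\cos(tH)$ enlarges supports by a distance of at most $|t|$; see [4, 19]. This is equivalent to the Davies–Gaffney estimate, which holds because $\beta\ge0$ and multiplication by Lipschitz functions preserves the form domain.

Fix an even Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-1,1]$ and $\operatorname{supp}\hat\chi\subset(-1,1)$. One can take a multiple of the squared Fourier transform of a nonnegative even bump supported in $(-\frac12,\frac12)$. For $s\ge0$ and $w\ge1$, define

$$\psi_{s,w}(t)=\chi\Big(\frac{t-s}w\Big)+\chi\Big(\frac{t+s}w\Big),\qquad D_{s,w}(x)=\sum_{k\ge1}\psi_{s,w}(\mu_k)|\varphi_k(x)|^2.$$

Then $\psi_{s,w}\ge1$ on $[s,s+w]$. Since $\psi_{s,w}(H)=\frac1{2\pi}\int\hat\psi_{s,w}(t)\cos(tH)\,dt$, this operator enlarges supports by less than $1/w$.

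**Lemma 4.1.** *Let $0\le s\le\mu$ and $1\le w\le\mu$. Then $D_{s,w}\le Cw\mu^{d-1}$ in case (S), and $D_{s,w}\le C\mu^d$ in case (L). For every ball $B$ of radius $r$,*

$$\int_BD_{s,w}\le Cw\mu^{d-1}r^d,$$

*provided in case (L) that $wr\ge\log\mu$.*

*Proof.* For $\omega\ge w$, let $M_i$ be the sum of $|\varphi_k(x)|^2$ over $i\omega\le\mu_k<(i+1)\omega$. The decay of $\chi$ gives

$$D_{s,w}(x)\le C\sum_{i\ge0}(1+|i-s/\omega|)^{-d-2}M_i .$$

Taking $\omega=\mu$ and using (F1) gives $D_{s,w}\le C\mu^d$. Since $1+i\le(1+s/\omega)(1+|i-s/\omega|)$, we also have, for any $s\ge0$ and $\omega\ge w\ge1$,

$$M_i\le C\omega^d(1+i)^{d-1}\text{ for all }i\quad\Longrightarrow\quad D_{s,w}(x)\le C\omega(s+\omega)^{d-1}. \tag{4.1}$$

In case (S), the hypothesis of (4.1) holds with $\omega=w$ by (F2). This proves the lemma in that case.

In case (L), let $\rho(x)$ be the distance to the boundary, and suppose that $\omega\ge\max(w,1/\rho(x))$. Let $u$ be smooth and supported sufficiently near $x$. For times in the support of $\hat\psi_{a,\omega}$, the wave on $\widehat{\mathcal M}$ with initial data $(u,0)$ stays in the interior of $\mathcal M$. By uniqueness for the wave equation, $\psi_{a,\omega}(H)u$ is the same on both manifolds.

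Now let $u$ tend to $\delta_x$ in $\langle\psi_{a,\omega}(H)u,u\rangle$. Fatou's lemma and the result for $\widehat{\mathcal M}$ give $D_{a,\omega}(x)\le C\omega(a+\omega)^{d-1}$ for all $a\ge0$. With $a=i\omega$, this verifies the hypothesis of (4.1). Combining it with the bound $C\mu^d$ gives

$$D_{s,w}(x)\le C\mu^{d-1}\min\{\mu,\max(w,1/\rho(x))\}=C\mu^{d-1}\Big(w+\int_w^\mu\mathbf 1_{\{\rho(x)<1/y\}}\,dy\Big).$$

For a Lipschitz boundary, $\operatorname{vol}\{x\in B:\rho(x)<t\}\le Ctr^{d-1}$. Hence $\int_BD_{s,w}\le C\mu^{d-1}(wr^d+r^{d-1}\log\mu)$, as required. ∎

Counting the large eigenvalues of a concentration operator by its trace goes back to Landau [11]; see [15] for manifolds. On its own, this gives a rank bound polynomial in the inverse accuracy. We obtain exponential accuracy by taking powers of the operator, which (F3) allows us to localize exactly.

**Theorem 4.2.** *Let $0\le s\le\mu$ and $1\le w\le\mu$. Suppose that $x_j\in B(z,R)$ for $j\in\tau$, and that $\mu_k\in[s,s+w]$ for $k\in\nu$. Let $K\ge1$ be an integer, with $K\ge\log\mu$ in case (L). There is a subspace $W\subset\mathbb C^\nu$ with*

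$$\dim W\le Cw\mu^{d-1}(R+K/w)^d$$

*such that every row of $\Phi(\tau,\nu)$ has norm at most $b$ and lies within $e^{-K}b$ of $W$. Here $b^2=Cw\mu^{d-1}$ in case (S), and $b^2=C\mu^d$ in case (L).*

*Proof.* Write $\psi=\psi_{s,w}$ and $B'=B(z,R+(K+1)/w)$, and set

$$T=\mathbf 1_{B'}\,\psi(H)\,\mathbf 1_{B'}.$$

This operator is nonnegative and has trace $\int_{B'}D_{s,w}$. Let $\Pi$ be its spectral projection onto the eigenvalues greater than $1/e$. By Lemma 4.1,

$$\operatorname{rank}\Pi\le e\operatorname{tr}T\le Cw\mu^{d-1}(R+K/w)^d,\qquad \|(I-\Pi)T^K\|\le e^{-K}.$$

For $x=x_j$ with $j\in\tau$, put $g_x=\sum_{k\ge1}\psi(\mu_k)\overline{\varphi_k(x)}\varphi_k$. Both $\|g_x\|^2$ and $\|\Phi(j,\nu)\|^2$ are at most $CD_{s,w}(x)\le b^2$.

For $u\in L^2$, the eigenfunction series of $\psi(H)u$ converges uniformly by (F1), and its value at $x$ is $\langle u,g_x\rangle$. This value is zero when $u$ is supported outside $B(x,1/w)$. Thus $g_x$ is supported in $B(x,1/w)$. It follows that $\psi(H)^ig_x$ is supported in $B'$ for $0\le i\le K$, and therefore

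$$\psi(H)^Kg_x=T^Kg_x. \tag{4.2}$$

Define the conjugate-linear map

$$\mathcal Eg=\big(\psi(\mu_k)^{-K-1}\langle\varphi_k,g\rangle\big)_{k\in\nu}.$$

It is a contraction because $\psi(\mu_k)\ge1$ for $k\in\nu$. By (4.2),

$$\Phi(j,\nu)=\mathcal E\psi(H)^Kg_x=\mathcal E\Pi T^Kg_x+\mathcal E(I-\Pi)T^Kg_x .$$

The first term lies in $W=\mathcal E(\operatorname{ran}\Pi)$. The second has norm at most $e^{-K}b$. ∎

For $d=2$ and $w=1/R$, the dimension is $O(K^2\mu R)$. This is the order in $\mu R$ obtained for the Fourier kernel in [2, Theorem 5.6]. We now apply the rank bound to each block of Algorithm 1.

**Theorem 4.3.** *Assume (S) and $0<\varepsilon\le1/e$, or (L) and $0<\varepsilon\le\min(1/e,1/m)$. For every orthonormal eigenbasis and every set of $n$ points, Algorithm 1 returns a butterfly factorization of accuracy $\varepsilon$ and size at most*

$$C\big(n\log^d(1/\varepsilon)+m^{2-1/d}\log(1/\varepsilon)\big).$$

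*In particular, for surfaces in case (S) and fixed $\varepsilon$, the MHT costs $O(n+m^{3/2})$ to store and apply.*

*Proof.* If $\mu<2\kappa$, then $m\le C\kappa^d$, and the trivial factorization has size $nm+m^2\le C(n\kappa^d+\kappa m^{2-1/d})$. So assume $\mu\ge2\kappa$. Then

$$\kappa2^\ell\le w_\ell<\kappa2^{\ell+1}.$$

Level $\ell$ has at most $\mu/w_\ell$ frequency nodes. By Lemma 2.1, the squared error in each row is at most

$$\sum_{\ell=0}^L\frac\mu{w_\ell}\eta_\ell^2=\frac{\varepsilon^2m}4\sum_{\ell=0}^L4^{-h_\ell}\le\varepsilon^2m .$$

To bound the ranks, apply Theorem 4.2 with $w=w_\ell$, $R=C2^{-\ell}$ and $K=\lceil C_1(\kappa+h_\ell)\rceil$. In case (S) we have $b^2\le Cmw_\ell/\mu$. In case (L) this bound has an extra factor of at most $\mu$, and $\log\mu\le C\kappa$. For a large enough constant $C_1$, the theorem therefore applies in both cases, and $2e^{-K}b^2\le\eta_\ell^2$.

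Multiplication by the contraction $\mathsf Z_{\tau\nu}$ preserves the conclusion of Theorem 4.2, with $W$ replaced by its image. By Lemma 2.2, each $\mathsf R_{\tau\nu}$ at level $\ell$ has at most

$$r_\ell=C\kappa\,\mu^{d-1}2^{-(d-1)\ell}(1+h_\ell)^d$$

columns.

Level $0$ stores at most $mr_0\le C\kappa\mu^{2d-1}$ entries. A level $\ell\ge1$ has at most $C2^{d\ell}\mu/w_\ell\le C2^{(d-1)\ell}\mu/\kappa$ blocks, each with at most $2r_{\ell-1}r_\ell$ entries. It therefore stores at most

$$C\kappa\,\mu^{2d-1}\,2^{-(d-1)\ell}(1+\ell)^{2d}$$

entries. Since $d\ge2$, the sum over all levels is at most $C\kappa m^{2-1/d}$.

Finally, $h_L=0$ and $2^{-L}\mu<2\kappa$, so the matrices $\mathsf U_{\tau:}$ have at most $nr_L\le Cn\kappa^d$ entries. ∎

In [2] the error is measured entrywise in each block. The next statement gives an entrywise guarantee for the whole matrix, with no logarithm in the term involving $n$.

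**Corollary 4.4.** *Assume (S), and fix $a\ge0$. For $m\ge2$, there is a butterfly factorization of size at most $C_a(n+m^{2-1/d}\log m)$ such that $\|\Phi\mathsf c-\tilde\Phi\mathsf c\|_\infty\le m^{-a}\|\mathsf c\|_2$ for all $\mathsf c$.*

*Proof.* We may assume that $m$ is large. Run Algorithm 1 with $\varepsilon=\frac12m^{-a-1/2}$. Append one level, with the frequency partition unchanged and with space partition $\mathcal X_{\ell'}$, where $\ell'=\lceil\frac54\log_2\mu\rceil$. This level has $O(m^{5/4})$ cells of radius $O(\mu^{-5/4})$.

Elliptic regularity and Sobolev embedding give $\|\sum_{k\le m}c_k\varphi_k\|_{C^q}\le C_q\mu^{q+d+1}\|\mathsf c\|_2$. By Taylor expansion in a chart, the rows belonging to one cell lie within $C_q\mu^{d+1-q/4}$ of a subspace of dimension at most $q^d$. They have norm at most $C\mu^{d/2}$.

Choose $q$ large in terms of $a$ and $d$. Lemma 2.2 then shows that the tolerance $\frac12m^{-a}$ is reached with rank at most $2q^d$. The new transfer matrices have $O(m^{5/4}\log^dm)$ entries. The new matrices $\mathsf U_{\tau:}$ replace the old ones and have $O(n)$ entries. Lemma 2.1 gives the error bound. ∎

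We next consider the *4-ary frequency tree* of [2]. Here $m=4^L$, and $\mathcal F_\ell$ groups the eigenvalues by $4^{L-\ell}$ equal subintervals of $[0,\lambda_m]$. The proof below needs no information on how many eigenvalues fall in each subinterval.

**Theorem 4.5.** *Assume (S) and $d=2$, and fix $\varepsilon>0$. With the space tree (3.1) and the 4-ary frequency tree, there is a butterfly factorization of accuracy $\varepsilon$ and size at most $C_\varepsilon(n+m^{5/3})$.*

*Proof.* At level $\ell$, cover $[0,\mu)$ by at most $2\mu/w$ half-open bands of width $w=\max(1,2^{\ell-L}\mu)\asymp2^\ell$. Apply Theorem 4.2 to each band and each $\tau\in\mathcal X_\ell$, with

$$K_\ell=K_*+\lceil\min(|\ell-L/3|,\,L-\ell)\rceil .$$

This gives subspaces of dimension at most $CK_\ell^22^{L-\ell}$. Every row of $\Phi(\tau,:)$ has squared distance at most $Ce^{-2K_\ell}m$ from their direct sum over the bands.

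Let $W_{\tau\nu}$ be the projection of this direct sum onto the coordinates $\nu$. The frequencies in $\nu$ range over an interval of length at most $(\lambda_m4^{\ell-L})^{1/2}\le w$, so $\nu$ meets at most two bands. Hence $\dim W_{\tau\nu}\le r_\ell:=CK_\ell^22^{L-\ell}$.

Choose the rows of $\mathsf R_{\tau\nu}^*$ to be an orthonormal basis of $W_{\tau\nu}\mathsf Z_{\tau\nu}$. By Lemma 2.1, each squared row error is at most $Cm\sum_\ell e^{-2K_\ell}\le Cme^{-2K_*}$. This is at most $\varepsilon^2m$ for a suitable integer $K_*=K_*(\varepsilon)$.

The matrix $\mathsf R_{\tau\nu}$ has at most $|\nu|$ rows, and also at most $4r_{\ell-1}$ rows if $\ell\ge1$. The size of level $\ell$ is therefore at most

$$C4^\ell r_\ell\min(m,\,4^{L-\ell}r_\ell)\le CK_\ell^4\min(2^{3L+\ell},2^{4L-2\ell})\le CK_\ell^4\,m^{5/3}\,2^{-|\ell-L/3|}.$$

These terms sum to at most $C_\varepsilon m^{5/3}$. The matrices $\mathsf U_{\tau:}$ contribute at most $nr_L\le C_\varepsilon n$. ∎

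## 5. Lower bounds

### 5.1. Butterfly factorizations

In this subsection the matrices $\mathsf R_{\tau\nu}$ and $\mathsf U_{\tau:}$ are arbitrary, and we assume only that

$$\|\Phi-\tilde\Phi\|_F\le\tfrac12\|\Phi\|_F. \tag{5.1}$$

On a closed surface, the pointwise Weyl law [9] gives $\|\Phi(j,:)\|^2=\mu^2/4\pi+O(\mu)$, uniformly in $x_j$. For large $m$, it follows that (1.1) with a small fixed $\varepsilon$ implies (5.1). It also follows from (5.1) that at least $n/2$ rows of $\tilde\Phi$ are nonzero, so the size is at least $n/2$. Only the dependence on $m$ remains to be proved.

**Lemma 5.1.** *Partition the entries of $\Phi$ into submatrices $\mathsf A_i$, and let $q_i$ be the rank of the corresponding submatrix of $\tilde\Phi$. Under (5.1),*

$$\tfrac34\|\Phi\|_F^2\le\sum_i\sqrt{q_i}\,\|\mathsf A_i\mathsf A_i^*\|_F .$$

*Proof.* By Cauchy–Schwarz, the $q_i$ largest eigenvalues of $\mathsf A_i\mathsf A_i^*$ have sum at most $\sqrt{q_i}\|\mathsf A_i\mathsf A_i^*\|_F$. The squared error on this submatrix is thus at least $\|\mathsf A_i\|_F^2-\sqrt{q_i}\|\mathsf A_i\mathsf A_i^*\|_F$. Sum over $i$. ∎

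We first show that a change of trees was necessary.

**Theorem 5.2.** *Consider the flat torus $[-\pi,\pi]^2$ with the exponential basis and $m=4^L$. Let the points form a uniform $N\times N$ grid, where $N$ is a power of two and $n=N^2\ge16m$. For large $m$, every factorization on the quadtree and the 4-ary frequency tree that satisfies (5.1) has size at least $c(n+m^{5/3})$.*

*Proof.* Rescale the entries to $e^{ik\cdot x}$, with $k\in\mathbb Z^2$, and take $\ell=\lfloor L/3\rfloor$. The square $\|k\|_\infty\le2^{L-1}$ contains more than $m$ lattice points, so $\lambda_m\le4^L$. If $h$ is a difference of two frequencies, then $\|h\|_\infty\le N/2$. Summing geometric series gives, for $\tau\in\mathcal X_\ell$,

$$\frac1{|\tau|}\Big|\sum_{j\in\tau}e^{ih\cdot x_j}\Big|\le F(h):=\prod_{i=1}^2\min(1,2^\ell/|h_i|).$$

We have $\sum_hF(h)^2\le C4^\ell$. Splitting the sum at $\|h\|_\infty=2^\ell$ also gives $\sum_{h\ne0}F(h)^2/\|h\|_\infty\le C2^\ell$.

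If $k$ and $k+h$ lie in the same node of $\mathcal F_\ell$, then $\big|2k\cdot h+|h|^2\big|\le4^\ell$. Suppose that $|h_1|=\|h\|_\infty>0$; the other case is symmetric. For each of the $O(2^L)$ values of $k_2$, this confines $k_1$ to an interval of length $4^\ell/\|h\|_\infty$. Thus

$$\sum_{\nu\in\mathcal F_\ell}\sum_{k,k'\in\nu}F(k-k')^2\le m+C2^L\sum_{h\ne0}F(h)^2\Big(1+\frac{4^\ell}{\|h\|_\infty}\Big)\le m+C2^L8^\ell\le Cm .$$

The blocks at level $\ell$ therefore satisfy $\sum_i\|\mathsf A_i^*\mathsf A_i\|_F^2\le C4^{-\ell}n^2m$. Since $\|\Phi\|_F^2=nm$, Lemma 5.1 and Cauchy–Schwarz give $\sum q_i\ge c4^\ell m$. There are at most $m$ blocks, so $\sum q_i^2\ge c16^\ell m\ge cm^{5/3}$. The transfer matrix of block $i$ has rank at least $q_i$, and hence at least $q_i^2$ entries. ∎

For general surfaces we need a standard bound on the kernel of a spectral filter.

**Lemma 5.3.** *Let $\mathcal M$ be a smooth closed surface. Fix $w_0\ge1$ with $1/w_0$ less than half the injectivity radius. For $0\le s\le\mu$, the kernel $\Psi_s$ of $\psi_{s,w_0}(H)$ satisfies*

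$$|\Psi_s(x,y)|^2\le\frac{C\mu^2}{1+\mu\operatorname{dist}(x,y)} .$$

*Proof.* By [3, Proposition 8], for $|t|\le1/w_0$ the kernel of $e^{-itH}$ is, up to a smooth kernel,

$$a(x,y)\int_{T_y^*\mathcal M}e^{i\langle\exp_y^{-1}x,\,\xi\rangle-it|\xi|}A(t,y,\xi)\,d\xi .$$

Here $a$ is smooth and supported within the injectivity radius, and $A-1$ is a symbol of order $-1$.

Integrate against $\hat\psi_{s,w_0}(t)=2w_0\hat\chi(w_0t)\cos(st)$. The smooth kernel contributes $O(1)$. Integration by parts in $t$ bounds the contribution of $A-1$ by

$$C\int_{\mathbb R^2}(1+|\xi|)^{-1}\big(1+\big||\xi|-s\big|\big)^{-2}d\xi\le C.$$

The remaining term is a bounded multiple of $\int_0^\infty\psi_{s,w_0}(\sigma)J_0(\sigma r)\,\sigma\,d\sigma$, where $r=\operatorname{dist}(x,y)$. Since $|J_0(t)|\le C(1+t)^{-1/2}$, it is at most $C\mu(1+\mu r)^{-1/2}$ in absolute value. This also absorbs the $O(1)$ terms. ∎

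Call the points *$C_0$-spread* if every ball of radius $r\ge m^{-1/2}$ contains at most $C_0nr^2$ of them. Quasi-uniform sets with $n\ge m$ have this property. Call a frequency tree *ordered* if each node is a set of consecutive indices. The Gram matrix estimate below is a discrete analogue of the Schatten-class cluster bounds of Frank and Sabin [8].

**Theorem 5.4.** *Let $\mathcal M$ be a smooth closed surface, with any orthonormal eigenbasis and $C_0$-spread points. For large $m$, every butterfly factorization satisfying (5.1), with any space tree and any ordered frequency tree, has size at least $c(n+m^{3/2})$. Here $c$ depends only on $\mathcal M$ and $C_0$.*

*Proof.* Let $S$ be the size. Divide the columns into the $O(\mu)$ nonempty bands $I=\{k\le m:s\le\mu_k<s+1\}$, with $s$ an integer. Let $\ell(I)$ be the first level at which a single frequency node $\nu$ contains $I$. The submatrices $\Phi(\tau,I)$, for $\tau\in\mathcal X_{\ell(I)}$, partition $\Phi$. Put $q_{\tau I}=\operatorname{rank}\tilde\Phi(\tau,I)$. We claim that

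$$\sum_{I,\tau}q_{\tau I}^2\le2S. \tag{5.2}$$

If $\ell(I)=0$, charge to $(\tau,I)$ the rows $I$ of $\mathsf R_{\tau\nu}$. Otherwise charge the row blocks of $\mathsf R_{\tau\nu}$ that belong to children of $\nu$ meeting $I$. In both cases $\mathsf V_{\tau\nu}(I,:)$ factors through the charged submatrix. That submatrix therefore has rank at least $q_{\tau I}$, and at least $q_{\tau I}^2$ entries.

Entries at level $0$ are charged at most once. At higher levels, a charged child meets $I$ without containing it, so $I$ contains one of the child's two endpoints. Each entry is thus charged at most twice, which proves (5.2).

Next, for any set of rows $\tau$ and any $i$,

$$\sum_{j\in\tau}\frac{\mu^2}{1+\mu\operatorname{dist}(x_i,x_j)}\le C\mu nr,\qquad r=\sqrt{|\tau|/n}. \tag{5.3}$$

If $r\le1/\mu$, the sum is at most $\mu^2|\tau|\le\mu nr$. Otherwise, the points within distance $1/\mu$ contribute at most $Cn\le C\mu nr$. A dyadic shell of radius $t\in[1/\mu,r]$ contributes at most $C\mu nt$. The points beyond distance $r$ contribute at most $\mu|\tau|/r=\mu nr$. Summing proves (5.3).

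For $\mathsf A=\Phi(\tau,I)$, we have $0\preceq\mathsf A\mathsf A^*\preceq[\Psi_s(x_i,x_j)]_{i,j\in\tau}$. The Frobenius norm is monotone on positive semidefinite matrices. Lemma 5.3 and (5.3) therefore give

$$\|\mathsf A\mathsf A^*\|_F^2\le C\mu\,n^{1/2}|\tau|^{3/2}.$$

Finally, Lemma 5.1, Hölder's inequality and (5.2) yield

$$cn\mu^2\le\Big(\sum_{I,\tau}q_{\tau I}^2\Big)^{1/4}\Big(\sum_{I,\tau}C\mu^{2/3}n^{1/3}|\tau|\Big)^{3/4}\le CS^{1/4}\mu^{5/4}n .$$

Hence $S\ge c\mu^3\ge cm^{3/2}$. ∎

Under these hypotheses and for small fixed $\varepsilon$, Theorems 4.3 and 5.4 show that the smallest size of an ordered butterfly factorization is $\Theta(n+m^{3/2})$.

### 5.2. General linear algorithms

On special manifolds, reordering the columns can give a faster transform, as the FFT shows. We now prove that no linear method improves the exponent in the worst case. The proof uses the freedom to rotate each eigenspace of a sphere.

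The next lemma shows that these rotations can also be forced by the metric. For a single eigenspace of $S^2$, first-order perturbations suffice, as shown by Colin de Verdière [5]. We use second-order perturbations to control many eigenspaces at once.

**Lemma 5.5.** *Fix a real orthonormal eigenbasis $(\varphi_k)$ of the round sphere $S^2$, an integer $m$, and $\eta>0$. Every $C^\infty$ neighborhood of the round metric contains a metric whose first $m$ eigenvalues are simple and whose normalized eigenfunctions $\varphi_k'$ satisfy $\|\varphi_k'-\varphi_k\|_\infty\le\eta$ for $k\le m$, after multiplication by unimodular constants.*

*Proof.* Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$, with projection $\Pi_\ell$ and eigenvalue $\Lambda_\ell=\ell(\ell+1)$. Choose $N\ge1$ with $(N+1)^2\ge m$. For $q\ge2N$, let $\mathcal V_q$ be the space of real finite sums of harmonics of degree greater than $q$. Regarding $v\in\mathcal V_q$ as a multiplication operator, define

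$$G_\ell=\sum_{j\ne\ell}\frac{\Pi_j}{\Lambda_j-\Lambda_\ell},\qquad B_\ell(v)=\Pi_\ell\,vG_\ell v\,\big|_{\mathcal H_\ell}.$$

Let $\mathcal S$ be the space of tuples of traceless symmetric operators on $\mathcal H_1,\dots,\mathcal H_N$. Let $B(v)\in\mathcal S$ consist of the traceless parts of the $B_\ell(v)$, and put $\mathcal C_q=B(\mathcal V_q)$.

*Step 1: $\mathcal C_q$ spans $\mathcal S$.* Suppose that $(A_\ell)\in\mathcal S$ is orthogonal to $\mathcal C_q$. Let $\mathcal K$ be the bounded symmetric operator with kernel $\sum_\ell A_\ell(x,y)G_\ell(x,y)$. Then

$$\langle v,\mathcal Kv\rangle=\sum_\ell\operatorname{tr}\big(A_\ell B_\ell(v)\big)=0\qquad(v\in\mathcal V_q).$$

By polarization and density, $(I-\Pi_{\le q})\mathcal K(I-\Pi_{\le q})=0$. Since $\mathcal K$ maps polynomials to polynomials, $\mathcal K\Pi_{\le q}$ and its adjoint have polynomial kernels. Hence so does $\mathcal K$.

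Put $s=x\cdot y$, and let $P_\ell$ be the Legendre polynomial. From $\Delta\log(1-s)=1-4\pi\delta_y$ we get

$$(\Delta-\Lambda_\ell)\big(P_\ell(s)\log(1-s)\big)=-4\pi\delta_y+P_\ell(s)+2(1+s)P_\ell'(s).$$

Comparing components of degree greater than $\ell$ shows that $G_\ell(x,y)+\frac1{4\pi}P_\ell(s)\log(1-s)$ is a polynomial in $s$. So $p(x,y)\log(1-x\cdot y)$ agrees with a polynomial off the diagonal, where

$$p(x,y)=\sum_\ell A_\ell(x,y)P_\ell(x\cdot y).$$

On a great circle through $y$, the function $\log(1-\cos\theta)$ is not a quotient of trigonometric polynomials, because of its singularity at $\theta=0$. Thus $p\equiv0$.

Suppose that some $A_\ell\ne0$. Take the largest such $\ell$, and a point $y$ with $A_\ell(\cdot,y)\ne0$. For $Y\in\mathcal H_\ell$ and $O\in SO(3)$, let $\hat Y(O)$ be the coefficient of $e^{i\ell\theta}$ in $Y(O(\cos\theta,\sin\theta,0))$. The harmonics with $\hat Y\equiv0$ form an invariant subspace that omits $\operatorname{Re}(x_1+ix_2)^\ell$. By irreducibility, this subspace is zero.

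On the same circle, the coefficient of $e^{2i\ell\theta}$ in $p(\cdot,y)$ is $\hat Y_1(O)\hat Y_2(O)$, where $Y_1(x)=A_\ell(x,y)$ and $Y_2(x)=P_\ell(x\cdot y)$. Both factors are nonzero real-analytic functions on the connected group $SO(3)$, so their product is nonzero. This contradicts $p\equiv0$.

*Step 2: $\mathcal C_{2N}$ is dense in $\mathcal S$.* The sets $\mathcal C_q$ decrease with $q$, and are invariant under rotations and nonnegative scaling. Let $\mathcal C_\infty=\bigcap_q\overline{\mathcal C_q}$.

If $v\in\mathcal V_q$ and $v'\in\mathcal V_{q'}$ with $q'\ge\max(q,\deg v+2N)$, the cross terms in $B(v+v')$ vanish by degree. Thus $B(v+v')=B(v)+B(v')$, and consequently

$$\overline{\mathcal C_q}+\mathcal C_\infty\subset\overline{\mathcal C_q}. \tag{5.4}$$

In particular, $\mathcal C_\infty$ is a closed convex cone. By Schur's lemma, every rotation orbit in $\mathcal S$ has mean zero. A linear functional that is nonnegative on $\mathcal C_\infty$ must therefore vanish on it. By separation, $\mathcal C_\infty$ is a linear subspace.

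Suppose that $\mathcal C_\infty\ne\mathcal S$. By Step 1, each $\mathcal C_q$ has an element outside $\mathcal C_\infty$. Subtract its projection onto $\mathcal C_\infty$ and normalize. By (5.4), this gives a unit vector in $\overline{\mathcal C_q}\cap\mathcal C_\infty^\perp$. Compactness then gives a unit vector in $\mathcal C_\infty\cap\mathcal C_\infty^\perp$, which is impossible.

*Step 3: the metric.* Choose an element of $\mathcal S$ whose $\ell$th component has the prescribed basis of $\mathcal H_\ell$ as eigenvectors, with strictly decreasing eigenvalues. By Step 2, there is $v\in\mathcal V_{2N}$ such that each $B_\ell(v)$ has simple spectrum, and its eigenvectors, in the same order, are uniformly within $\eta/2$ of the prescribed ones.

Multiply the round metric by $1+tv$. The eigenproblem becomes $\Delta u=\lambda(1+tv)u$. Apply Rellich's theorem [10, Chapter VII, §3] to the analytic self-adjoint family $(1+tv)^{-1/2}\Delta(1+tv)^{-1/2}$. The eigenpairs issuing from $\Lambda_\ell$ have expansions

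$$\lambda=\Lambda_\ell+t\alpha_1+t^2\alpha_2+\cdots,\qquad u=u_0+tu_1+t^2u_2+\cdots,$$

where the vectors $u_0$ form an orthonormal basis of the unperturbed eigenspace. By the equation, the series for $u$ converges in $H^2$, and hence uniformly.

Since $\Pi_\ell v\Pi_\ell=0$, the first-order equation gives $\alpha_1=0$ and $(I-\Pi_\ell)u_1=\Lambda_\ell G_\ell vu_0$. Projecting the second-order equation gives

$$\alpha_2u_0=-\Lambda_\ell^2B_\ell(v)u_0 .$$

So the $u_0$ are the eigenvectors of $B_\ell(v)$, and the numbers $\alpha_2$ are distinct and increase in the prescribed order. The eigenvalue $0$ is already simple. Every sufficiently small $t\ne0$ gives the required metric. ∎

A *linear algorithm* with $S$ steps starts from the inputs $c_1,\dots,c_m$. Each step forms $\alpha y+\alpha'y'$ from two available values, with arbitrary precomputed complex constants $\alpha,\alpha'$. Each output is one of the available values. This model includes all products of sparse matrices.

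**Theorem 5.6.** *For each $d\ge2$ there are $\varepsilon_0,c,C>0$ such that the following hold for all large $m$.*

*(a) There are an orthonormal eigenbasis of the round sphere $S^d$ and $n\le Cm$ points for which every linear algorithm of accuracy $\varepsilon_0$ has at least $c\,m^{2-1/d}/\log m$ steps.*

*(b) For $d=2$, every $C^\infty$ neighborhood of the round metric contains a metric, depending on $m$, whose first $m$ eigenvalues are simple and for which the same lower bound holds.*

*Proof.* Let $N\asymp m^{1/d}$ be the largest degree whose harmonics all occur among the first $m$. There are $p\asymp N$ degrees in $(N/2,N]$. Choose $k\asymp N^{d-1}$ so that each of their eigenspaces has dimension at least $2k$. Put $Q=pk^2\asymp m^{2-1/d}$.

For an absolute constant $C_1$, at least half of all $k\times k$ sign matrices have norm at most $C_1\sqrt k$ [22, §4.4]. Choose one such matrix $\Sigma_\ell$ for each of the $p$ degrees. This gives at least $2^{Q-p}$ *admissible arrays* of $Q$ signs. Each contraction $\mathsf X_\ell=\Sigma_\ell/(C_1\sqrt k)$ is a corner of the orthogonal matrix

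$$\begin{bmatrix}\mathsf X_\ell&(\mathsf I-\mathsf X_\ell\mathsf X_\ell^T)^{1/2}\\(\mathsf I-\mathsf X_\ell^T\mathsf X_\ell)^{1/2}&-\mathsf X_\ell^T\end{bmatrix}.$$

Pad this matrix with an identity, and use it to rotate a fixed real reference basis in degree $\ell$. Each admissible array then defines an eigenbasis.

By Carathéodory's theorem, there is a positive quadrature rule with $n\le Cm$ nodes that is exact to degree $2N$. Use these nodes as the points. Let $\Gamma$ be the diagonal matrix of weights, and let $\mathsf Y$ contain the sampled reference harmonics of degree at most $N$. Then $\Gamma^{1/2}\mathsf Y$ has orthonormal columns, and $\mathsf Y^T\Gamma\Phi$ contains the matrices $\mathsf X_\ell$ in $Q$ fixed positions.

If $\tilde\Phi$ has accuracy $2\varepsilon_0$, then

$$\|\mathsf Y^T\Gamma(\Phi-\tilde\Phi)\|_F^2\le4\varepsilon_0^2m\operatorname{vol}(S^d).$$

Read off the signs of $\operatorname{Re}(\mathsf Y^T\Gamma\tilde\Phi)$ in the $Q$ positions. Each wrong or zero sign contributes at least $1/(C_1^2k)$ to the left side. Since $km\le CQ$, at most $Q/4$ signs are wrong or zero when $\varepsilon_0$ is small. By Hoeffding's inequality, one sign pattern is this close to at most $2^Qe^{-Q/8}$ arrays.

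We now count the patterns produced by algorithms with $S=\lfloor c_1Q/\log m\rfloor$ steps; shorter algorithms can be padded. There are at most $(m+S)^{2S+n}$ ways to choose the operands and outputs. For each choice, the $Q$ numbers above are real polynomials of degree at most $S$ in $4S$ real variables.

Warren's theorem [24], in the form given in [1], states that $Q$ real polynomials of degree at most $D$ in $r\le Q$ variables have at most $(8eDQ/r)^r$ sign patterns, zeros included. The total number of patterns is therefore at most

$$(m+S)^{2S+n}(2eQ)^{4S}\le e^{C(S+m)\log m}\le e^{Q/16}$$

for small $c_1$ and large $m$. These patterns account for at most $2^Qe^{-Q/16}<2^{Q-p}$ arrays. Hence some admissible basis has no $S$-step algorithm of accuracy $2\varepsilon_0$. This proves (a).

For (b), apply Lemma 5.5 to that basis with $\eta=\varepsilon_0$. An algorithm of accuracy $\varepsilon_0$ for the new metric, preceded by $m$ steps that correct the unimodular factors, has accuracy $2\varepsilon_0$ for the original basis. It must therefore have more than $S-m$ steps. ∎

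## 6. Discussion

A binary tree in $\sqrt\lambda$ reduces the cost of the butterfly MHT to $O(n+m^{3/2})$ at fixed accuracy on all surfaces in case (S). On closed surfaces with well-spread points, no other ordered trees do better. Theorem 5.2 shows that the exponent $3/2$ observed in [2] cannot persist asymptotically on the torus for the trees analyzed there.

Our bounds count exact arithmetic operations after precomputation, and we report no numerical experiments. We have not accelerated the precomputation: given $\Phi$, Algorithm 1 takes $O(nm^{2-1/d}\log(1/\varepsilon))$ operations. The upper bounds apply to the Fiedler trees used in [2] whenever those trees, with levels suitably grouped, satisfy (3.1). We have not proved that they always do. Finally, Theorem 5.6 is a worst-case statement, and it does not exclude faster algorithms of another form on a particular manifold.
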